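\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\res}{res}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{nota}[theo]{Notation}
\newtheorem{cor}[theo]{Corollary}

\title{Computing geodesics in affine-invariant statistical manifolds:
an optimal reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The \emph{Geodesic IGO} update (GIGO, \cite{Ben}) moves a search distribution
along a geodesic of a statistical manifold. For Gaussians in dimension $d$,
Noether's theorem reduces this to $d(d+3)/2$ first order equations, which have
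an explicit solution. This does not cover general elliptical distributions, or
separate learning rates for the scale and the shape of the covariance matrix.

We treat all affine-invariant metrics in dimension $d\geq 2$. We reduce their
geodesics to a system of order $2d-1$, which depends on the metric through a
single number $m$. We solve it explicitly when $m$ is an integer: besides two
known cases, there is a third one, in dimension $2$.

We then prove that for every other $m$, the order $2d-1$ is optimal. For almost
every initial speed, no coordinate of the geodesic can be obtained by solving
successively linear differential equations of any order and algebraic
differential equations of order less than $2d-1$. In particular, this holds for
the Fisher metric of every multivariate Student family except the Cauchy family.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

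Suppose we minimize a function on $\R^d$ by sampling from a distribution with
location $\mu$ and scatter matrix $\Sigma$, and by moving $(\mu,\Sigma)$ in the
direction of a natural gradient, as in the IGO framework \cite{IGO}. Bensadon's
GIGO algorithm \cite{Ben} makes this move along a geodesic, so that coordinates
play no role. At each step, we must therefore find the geodesic with a given
initial position and a given initial speed.

For Gaussian distributions, the main theorem of \cite{Ben} derives from
Noether's theorem that the geodesics are the solutions of
\begin{equation}\label{source}
\dot\mu=\Sigma J_\mu,\qquad \dot\Sigma=\Sigma(J_\Sigma-J_\mu\mu^T),
\end{equation}
where the constants $J_\mu$, $J_\Sigma$ are fixed by the initial conditions.
These equations were solved by Eriksen \cite{Eri} and by Calvo and Oller
\cite{CO}. Kobayashi \cite{Kob} later interpreted the solution with a symmetric
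space and a Lax pair of Toda type.

However, one may want heavy tails \cite{NES}, or the three learning rates of
xNES \cite{xNES} (only two are used in \cite{Ben}). Both lead to the other
affine-invariant metrics. Up to rescaling, they depend on one number $m>0$:
Gaussians give $m=2$, and Student distributions with $\nu$ degrees of freedom
give $m=2\nu/(\nu+1)$. For $m=1$, the manifold is a symmetric space \cite{LMR}.
For the other values, as far as we know, only special geodesics have been
computed \cite{BOB,And}; see \cite{Nie} for the approximations used instead.

Our results, for $d\geq2$, are the following.
\begin{itemize}
\item For every $m$, the geodesics can be rebuilt, with no further integration,
from a chain of equations of order at most $2d-1$ (Theorem~\ref{reduction}).
\item If $m$ is an integer, they are given by a matrix exponential
(Theorem~\ref{explicit}). This includes a case $d=2$, $m=3$, which seems not to
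have been noticed (Corollary~\ref{g2}).
\item If $m$ is not an integer, the order $2d-1$ cannot be lowered for almost
every geodesic, even if linear differential equations of any order can be
solved for free (Theorem~\ref{main}, our main result). This excludes formulas
built from elementary, hypergeometric, elliptic or Painlev\'e functions and
their primitives.
\end{itemize}

Our chain is a generalized Toda lattice, and it is classical that integrality
conditions govern these systems. They appear in the explicit solutions of
\cite{Kos}, in the Painlev\'e test \cite{AvM}, and in the classification of
complete sets of polynomial integrals \cite{KT}. But the failure of such a
criterion does not, by itself, prevent a system from being solved with special
functions or reduced in order. Theorem~\ref{main} is an irreducibility statement
in the sense of Nishioka and Umemura \cite{Nis,Ume}. For geodesic flows, the
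closest result we know is due to Jaoui \cite{Jao}, who proved orthogonality to
the constants for compact negatively curved algebraic manifolds. The two-point
problem is a different question (see \cite{WL} for Stiefel manifolds), which we
do not consider.

Sections~\ref{SecDef} and~\ref{SecDiff} contain the background: the metrics, and
then the differential algebra, including a theorem of Moosa and Pillay. In
Section~\ref{SecGeo}, we extend \eqref{source}, reduce it to the chain, and solve
the integer cases. In Section~\ref{SecOpt}, we prove that the reduction is
optimal. Section~\ref{SecGIGO} draws the consequences for GIGO.

\section{Definitions: twisted metrics, elliptical distributions}\label{SecDef}

Let $\Theta$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$
symmetric positive definite. The affine group acts on it transitively, by
$(\mu,\Sigma)\mapsto(A\mu+\mu_0,A\Sigma A^T)$.

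\subsection{Three learning rates}

\begin{defi}[Twisted metric]
Let $\eta_\mu,\eta_\sigma,\eta_B>0$. Writing $X=\Sigma^{-1}\dot\Sigma$, the
$(\eta_\mu,\eta_\sigma,\eta_B)$-twisted metric is
\[
\frac1{\eta_\mu}\dot\mu^T\Sigma^{-1}\dot\mu+\frac{(\tr X)^2}{2d\,\eta_\sigma}
+\frac1{2\eta_B}\Big(\tr (X^2)-\frac{(\tr X)^2}{d}\Big).
\]
\end{defi}

The three numbers multiply the mean, scale and shape components of the Gaussian
natural gradient, like the learning rates of xNES. The twisted Fisher metric of
\cite{Ben} is the case $\eta_\sigma=\eta_B$.

For $d\geq2$, \emph{every} affine-invariant metric has this form. Indeed, the
tangent space at $(0,I)$ is the sum of three non-isomorphic irreducible
representations of the stabilizer $\mathrm O(d)$ (vectors, scalar matrices,
traceless symmetric matrices), so an invariant inner product is determined by
three numbers.

After multiplying the metric by $\eta_B$, and $\mu$ by $\sqrt{\eta_B/\eta_\mu}$,
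only the parameter $\kappa=(\eta_\sigma/\eta_B-1)/d$ is left.

\begin{nota}
For $d\geq1$ and $\kappa>-1/d$, we denote by $\G_d(\kappa)$ the manifold $\Theta$
with the metric
\begin{equation}\label{lag}
\mathcal L=\dot\mu^T\Sigma^{-1}\dot\mu+\frac12\tr\big((\Sigma^{-1}\dot\Sigma)^2\big)
+\frac c2\big(\tr(\Sigma^{-1}\dot\Sigma)\big)^2,\qquad c=-\frac{\kappa}{1+d\kappa},
\end{equation}
and we set
\[ m=\frac2{1+\kappa}. \]
\end{nota}

This manifold is homogeneous, so its geodesics are defined for all $t\in\R$.
They are analytic. For $d\geq2$, we have $0<m<2d/(d-1)$, so $m$ is an integer in
exactly three cases: $m=1$; $m=2$; and $m=3$ with $d=2$.

\subsection{Elliptical distributions}\label{SecEll}

An elliptical family has densities $z\mapsto(\det\Sigma)^{-1/2}f(y)$, where
$y=(z-\mu)^T\Sigma^{-1}(z-\mu)$. We assume that it is regular, with finite and
nondegenerate Fisher information. Let $\psi=-2f'/f$. The Fisher metric is then
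(see \cite{Mit})
\[
I_1\,\dot\mu^T\Sigma^{-1}\dot\mu+\frac{I_2}2\tr(X^2)+\frac{I_2-1}4(\tr X)^2,\qquad
I_1=\frac{E[y\psi(y)^2]}d,\quad I_2=\frac{E[y^2\psi(y)^2]}{d(d+2)}.
\]
Up to the same rescalings, this is $\G_d(\kappa)$ with
\begin{equation}\label{kappaell}
\kappa=\frac{1-I_2}{(d+2)I_2-d}>-\frac1{d+2}.
\end{equation}
For Student distributions, $I_2=\frac{\nu+d}{\nu+d+2}$ and $\kappa=1/\nu$. For
power exponential distributions, $f(y)\propto\exp(-y^\gamma/2)$, we have
$I_2=\frac{d+2\gamma}{d+2}$ and $\kappa=\frac{1-\gamma}{(d+2)\gamma}$.

\section{Differential fields, the Moosa--Pillay theorem}\label{SecDiff}

\subsection{Differential fields}

All fields have characteristic zero, and $\overline F$ is the algebraic closure
of $F$. A differential field is a field with a derivation, and its
\emph{constants} are the elements with derivative zero. We write
$L\langle y\rangle$ for $L(y,y',y'',\dots)$. We will use three standard facts
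(see \cite{Kol} for the first two).
\begin{itemize}
\item[(D1)] A derivation extends uniquely to any algebraic extension. In a finite
extension, it commutes with the trace, and the trace of $y'/y$ is the logarithmic
derivative of the norm of $y$.
\item[(D2)] Constants lying in an extension of $L$ have the same transcendence
degree over $L$ as over the constants of $L$.
\item[(D3)] If $z$ is a constant, transcendental over $L$, and $y\in L(z)^*$, then
$y'/y$ has degree at most $0$ in $z$.\footnote{Differentiating the coefficients
of a polynomial does not increase its degree.}
\end{itemize}

The next definition, modeled on \cite{Nis,Ume}, says what we accept as a formula.

\begin{defi}[$n$-solvable field]
A field $L$ of germs of meromorphic functions at some $t_0\in\R$ is
\emph{$n$-solvable} if there is a tower $\C=L_0\subset\dots\subset L_N=L$ with
$L_{i+1}=L_i\langle y_i\rangle$, where for each $i$, either $y_i$ solves a
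nontrivial linear differential equation of any order with coefficients in $L_i$,
or $\td_{L_i}L_{i+1}\leq n$.
\end{defi}

The second possibility holds whenever $y_i$ solves a nontrivial polynomial
equation $P(y,y',\dots,y^{(n)})=0$ over $L_i$. Thus, any function built from $t$
by algebraic operations, differentiation, integration, and composition with
$\exp$, $\ln$, or hypergeometric, elliptic or Painlev\'e functions lies in a
$2$-solvable field.

\subsection{The Moosa--Pillay theorem}

Here, as usual, fields are taken inside a sufficiently saturated differentially
closed field. Let $k$ be an algebraically closed differential field. A finitely
generated differential extension $F$ of $k$, with $0<\td_kF<\infty$, is called
\emph{minimal} if $\td_LLF\in\{0,\td_kF\}$ for every differential field
$L\supset k$.

\begin{theo}[{\cite[Propositions 2.3 and 5.2]{MP}}]\label{MP}
Let $K$ be a finitely generated differential extension of $k$, of finite
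transcendence degree $n\geq1$. Suppose that every differential field between $k$
and $K$ has transcendence degree $0$ or $n$ over $k$. Then one of the following
holds.
\begin{itemize}
\item[(I)] There are a differential field $L\supset k$ with $\td_LLK=n$, and
constants $z_1,\dots,z_j$, such that $K\subset\overline{L(z_1,\dots,z_j)}$.
\item[(II)] $\overline K=\overline{F_1\cdots F_j}$ for some minimal extensions
$F_1,\dots,F_j$ of $k$.
\end{itemize}
\end{theo}

In the terms of \cite{MP}, the hypothesis is that a generator of $K$ has a type
with no proper fibrations, and (I) is almost internality to the constants. The
result relies on the Zilber dichotomy for differential fields (see \cite{PZ}).

\section{Geodesics of $\G_d(\kappa)$}\label{SecGeo}

\subsection{First order equations}

We start with the argument of \cite{Ben}, with one more term in the Lagrangian.

\begin{prop}\label{noether}
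Along a geodesic of $\G_d(\kappa)$, the quantities
\[
J_\mu=\Sigma^{-1}\dot\mu,\qquad
J_\Sigma=J_\mu\mu^T+\Sigma^{-1}\dot\Sigma+c\tr(\Sigma^{-1}\dot\Sigma)I
\]
are constant. A curve is a geodesic if and only if, with $J_\mu$ and $J_\Sigma$
evaluated at $t=0$,
\begin{equation}\label{first}
\dot\mu=\Sigma J_\mu,\qquad\dot\Sigma=\Sigma\big(Q+\kappa\tr(Q)I\big),
\qquad Q=J_\Sigma-J_\mu\mu^T.
\end{equation}
\end{prop}

\begin{proof}
Let $Q=\Sigma^{-1}\dot\Sigma+c\tr(\Sigma^{-1}\dot\Sigma)I$, so that $Q\Sigma^{-1}$
is symmetric. The derivative of \eqref{lag} with respect to the speed is the
linear form $(h,S)\mapsto2J_\mu^Th+\tr(SQ\Sigma^{-1})$. By Noether's theorem
\cite{Arn}, its value on the generator of a one-parameter group of isometries is
constant along geodesics. The generators $(h,0)$ give $2J_\mu^Th$, and the
generators $(E\mu,E\Sigma+\Sigma E^T)$ give $2\tr(E^TJ_\Sigma)$.

By the definition of $c$, we have $\Sigma^{-1}\dot\Sigma=Q+\kappa\tr(Q)I$, which
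gives \eqref{first}. The converse follows from uniqueness for \eqref{first}.
\end{proof}

By affine invariance, it is enough to study the geodesic starting at $(0,I)$,
with initial speed $(u,X)$. Equation \eqref{first} then reads
\begin{equation}\label{norm}
\dot\mu=\Sigma u,\qquad\dot\Sigma=\Sigma(X-u\mu^T-\kappa sI),\qquad s=u^T\mu.
\end{equation}

\subsection{Reducing the order to $2d-1$}

\begin{defi}[The chain]
The chain of length $r\leq d$ is the system
\begin{equation}\label{chainx}
\dot a_j=a_j(x_j-x_{j-1}),\qquad\dot x_j=a_{j+1}-a_j-\kappa a_1\qquad(1\leq j\leq r),
\end{equation}
where $x_0=a_{r+1}=0$. In the variables $b_j=x_j-x_{j-1}$, it reads
\begin{equation}\label{chain}
\dot a_j=a_jb_j,\qquad\dot b=-Ca,
\end{equation}
where $C$ is tridiagonal, with diagonal $(2/m,2,\dots,2)$ and entries $-1$ next
to the diagonal.
\end{defi}

Writing $b=\Delta x$, and $\mathbf 1$ for the vector of ones, we have
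$C=\Delta(I+\kappa\mathbf 1\mathbf 1^T)\Delta^T$, so $C$ is positive definite. The
chain preserves the energy
\begin{equation}\label{energy}
H_r=a_1+\dots+a_r+\tfrac12b^TC^{-1}b.
\end{equation}
We can use $H_r$ to eliminate $a_1$, which leaves a polynomial system of order
$2r-1$.

\begin{nota}\label{lanczos}
Let $W$ be the span of $u,Xu,X^2u,\dots$, and $r=\dim W$. The Gram--Schmidt
(Lanczos) process gives an orthonormal basis $e_1,\dots,e_r$ of $W$, and numbers
$\beta_j>0$, $\xi_j\in\R$ such that, with $e_0=e_{r+1}=0$,
\[
u=\beta_1e_1,\qquad Xe_j=\beta_je_{j-1}+\xi_je_j+\beta_{j+1}e_{j+1}.
\]
\end{nota}

If $u=0$, the geodesic is $(0,e^{tX})$. Otherwise, we have:

\begin{theo}[Reduction]\label{reduction}
Let $(a,x)$ be the solution of the chain of length $r$ with $a_j(0)=\beta_j^2$ and
$x_j(0)=\xi_j$. Let $s=\sum_j(\xi_j-x_j)/(1+r\kappa)$, and define vectors by
\begin{equation}\label{rec}
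p_{r+1}=0,\qquad p_r=\frac{e_r}{\beta_1\cdots\beta_r},\qquad
p_{j-1}=Xp_j-(x_j+\kappa s)p_j-a_{j+1}p_{j+1}.
\end{equation}
Then the geodesic of $\G_d(\kappa)$ starting at $(0,I)$ with speed $(u,X)$ is
$\mu=p_0$, $\Sigma=\Sigma_W\oplus\Sigma_{W^\perp}$, where
\begin{equation}\label{rebuild}
\Sigma_W=\sum_{j=1}^ra_1\cdots a_j\,p_jp_j^T,\qquad
\Sigma_{W^\perp}=\big(e^{-t\sum_j\xi_j}\det\Sigma_W\big)^{\frac\kappa{1+r\kappa}}\,
e^{tX}|_{W^\perp}.
\end{equation}
If $r=d$, then $\mathcal L=H_d$, and the fields of functions $\C(\mu,\Sigma)$ and
$\C(a,b)$ are equal.
\end{theo}

\begin{proof}
Suppose first that $r=d$. We work in the basis $(e_j)$, and we construct $(a,x)$
from the geodesic, with $s=u^T\mu$. Write $\Sigma=AA^T$, where $A$ is lower
triangular with positive diagonal, and set
\[
B=A^{-1}\dot A,\qquad Y=B+B^T=A^{-1}\dot\Sigma A^{-T},\qquad
w=A^{-1}\dot\mu=A^Tu=\beta_1A_{11}e_1.
\]
By \eqref{norm},
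\begin{equation}\label{conj}
Y+\kappa sI=A^T(X-u\mu^T)A^{-T}.
\end{equation}
The matrix $X-u\mu^T$ differs from $X$ only in its first row, so it vanishes below
the first subdiagonal. Conjugation by an upper triangular matrix preserves this
property. Since $Y$ is symmetric, it is tridiagonal. With $A_{00}=1$, let
\[
\sqrt{a_j}=\beta_j\frac{A_{jj}}{A_{j-1,j-1}},\qquad x_j=Y_{jj}=2\frac{\dot A_{jj}}{A_{jj}}.
\]
Then $w=\sqrt{a_1}\,e_1$, and $B_{j,j-1}=Y_{j,j-1}=\sqrt{a_j}$ for $j\geq2$ by
\eqref{conj}. The initial conditions and the first equation of \eqref{chainx}
hold by definition. Since $\dot s=u^T\Sigma u=a_1$, differentiating \eqref{conj}
gives
\[
\dot Y=B^TY-YB^T-ww^T-\kappa a_1I.
\]
The diagonal of this identity is the second equation of \eqref{chainx}. The trace
of \eqref{conj} is the formula for $s$.

Now transpose \eqref{conj}, in the form $A(Y+\kappa sI)+\mu w^T=XA$. If $A_j$ is
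the $j$-th column of $A$, $A_0=\mu$ and $A_{d+1}=0$, this means
\[
\sqrt{a_j}\,A_{j-1}+(x_j+\kappa s)A_j+\sqrt{a_{j+1}}\,A_{j+1}=XA_j\qquad(1\leq j\leq d).
\]
Moreover, $A_d=A_{dd}e_d$ and $\sqrt{a_1\cdots a_d}=\beta_1\cdots\beta_dA_{dd}$. So
the vectors $p_j=A_j/\sqrt{a_1\cdots a_j}$ satisfy \eqref{rec}, which gives the
formulas for $\mu$ and for $\Sigma=\sum_{j\geq1} A_jA_j^T$.

These formulas are polynomial in $(a,b)$. Conversely, $A_{jj}^2$ is a quotient of
minors of $\Sigma$, and $b_j=\dot a_j/a_j$, so $a$ and $b$ are rational in
$(\mu,\Sigma)$ by \eqref{norm}. Finally,
$\mathcal L=|w|^2+\frac12\tr(Y^2)+\frac c2(\tr Y)^2=H_d$, because
$I+c\mathbf 1\mathbf 1^T$ is the inverse of $I+\kappa\mathbf 1\mathbf 1^T$.

If $r<d$, we apply the above in $\G_r(\kappa)$ to get a solution $(\mu,\Sigma_W)$
of \eqref{norm} on $W$. We complete it by $\exp(tX-\kappa I\int_0^ts)$ on
$W^\perp$, and we obtain a solution of \eqref{norm} on $\R^d$. Since
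$\frac{d}{dt}\ln\det\Sigma_W=\sum_j\xi_j-(1+r\kappa)s$, this is \eqref{rebuild}.
\end{proof}

In particular, the coordinates of any geodesic generate a differential field of
transcendence degree at most $2d-1$ over $\C$.\footnote{If $r<d$, the block
$\Sigma_{W^\perp}$ only adds its $d-r$ eigenvalues.} Each coordinate therefore
satisfies an algebraic differential equation of order at most $2d-1$.

\subsection{Explicit geodesics when $m$ is an integer}

We recall the solution of the ordinary Toda lattice \cite{Mos,Sym}. Let $N$ be a
symmetric tridiagonal matrix of size $n+1$ with positive subdiagonal. Let
$\tau_i$ be the leading principal minor of size $i$ of $e^{tN}$, with $\tau_0=1$.
Then $\alpha_i=N_{i+1,i}^2\tau_{i-1}\tau_{i+1}/\tau_i^2$ satisfies
\begin{equation}\label{toda}
(\ln\alpha_i)''=\alpha_{i-1}-2\alpha_i+\alpha_{i+1}\qquad
(1\leq i\leq n,\ \alpha_0=\alpha_{n+1}=0),
\end{equation}
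with $\alpha_i(0)=N_{i+1,i}^2$ and $(\ln\alpha_i)'(0)=N_{i+1,i+1}-N_{ii}$. We also
have $(\ln\tau_1)''=\alpha_1$.\footnote{All this is the computation of $\dot Y$ in
the previous proof, with $u=0$ and $X=N$.}

\begin{theo}[Explicit form]\label{explicit}
Suppose that $m$ is an integer, or that $r=1$. Define two lists $\pi$ and
$\lambda$, of the same length $n$, by the table
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & $\pi$ & $\lambda$\\ \hline
$m=1$ & $(1,\dots,r)$ & $(1,\dots,1)$\\
$m=2$ & $(r,\dots,1,1,\dots,r)$ & $(1,\dots,1)$\\
$m=3$, $r=2$ & $(1,2,1,1,2,1)$ & $(1/3,1,2/3,2/3,1,1/3)$\\
$r=1$ & $(1)$ & $(1/m)$\\ \hline
\end{tabular}
\end{center}
Let $N_{11}=0$, $N_{i+1,i+1}=N_{ii}+\xi_{\pi_i}-\xi_{\pi_i-1}$ (with $\xi_0=0$),
and $N_{i+1,i}=\sqrt{\lambda_i}\,\beta_{\pi_i}$. Then, in Theorem~\ref{reduction},
\[
a_{\pi_i}=\beta_{\pi_i}^2\,\frac{\tau_{i-1}\tau_{i+1}}{\tau_i^2},\qquad
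x_j=\big(\ln(a_1\cdots a_j)\big)'.
\]
In particular, if $m$ is an integer, all geodesics are elementary functions of $t$.
\end{theo}

\begin{proof}
The chain is $(\ln a_1)''=a_2-\frac2ma_1$, and $(\ln a_j)''=a_{j-1}-2a_j+a_{j+1}$
for $j\geq2$. In each row of the table, it follows that
$\alpha_i=\lambda_ia_{\pi_i}$ solves \eqref{toda}. For instance, in the third row,
the right-hand sides of \eqref{toda} for $i=1,2,3$ are $a_2-\frac23a_1$,
$a_1-2a_2$ and $a_2-\frac23a_1$, and the others are symmetric. The matrix $N$ was
chosen to match the initial conditions.
\end{proof}

The first three rows are the Toda lattices of types $A_r$, $B_r$ and $G_2$
\cite{Bog,Kos}, and their embeddings into \eqref{toda} are classical. The first
two give back the geodesics of \cite{LMR} and of \cite{Eri,CO}. Let us write out
the third.

\begin{cor}[The case $d=2$, $m=3$]\label{g2}
Let $r=2$, and let $E=e^{tN}$, where $N$ is the symmetric tridiagonal $7\times7$
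matrix with diagonal and subdiagonal
\begin{gather*}
(0,\ \xi_1,\ \xi_2,\ \xi_1+\xi_2,\ 2\xi_1+\xi_2,\ \xi_1+2\xi_2,\ 2\xi_1+2\xi_2),\\
\big(\sqrt{1/3}\,\beta_1,\ \beta_2,\ \sqrt{2/3}\,\beta_1,\ \sqrt{2/3}\,\beta_1,\
\beta_2,\ \sqrt{1/3}\,\beta_1\big).
\end{gather*}
The geodesic of $\G_2(-1/3)$ starting at $(0,I)$ with speed $(u,X)$ is determined by
\[
\mu=\frac{\sqrt3}{E_{11}}(E_{12}e_1+E_{13}e_2),\qquad\Sigma u=\dot\mu,\qquad
\det\Sigma=\frac{e^{t\tr X}}{E_{11}}.
\]
\end{cor}

\begin{proof}
We have $\dot s=a_1=3(\ln E_{11})''$ and $s(0)=N_{11}=0$. Hence
$\beta_1\mu_1=s=3\dot E_{11}/E_{11}=\sqrt3\,\beta_1E_{12}/E_{11}$. By \eqref{norm},
$(\ln\det\Sigma)'=\tr X-s/3$, which gives the determinant, and
$\ddot s=u^TX\dot\mu-\frac23s\dot s$. Integrating, and using $\ddot E=N^2E$,
\[
\beta_1(\xi_1\mu_1+\beta_2\mu_2)=\dot s+\frac{s^2}3-\beta_1^2
=\frac{3\ddot E_{11}}{E_{11}}-\beta_1^2
=\sqrt3\,\beta_1\frac{\xi_1E_{12}+\beta_2E_{13}}{E_{11}}.\qedhere
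\]
\end{proof}

\section{Optimality of the reduction}\label{SecOpt}

In this whole section, \emph{$m$ is not an integer}. We first show that the chain
contains no smaller system, by induction on its length. We then show that it
acquires no invariant when time-dependent coefficients are allowed.
Theorem~\ref{MP} will do the rest.

\subsection{Preliminaries: leading terms}

Here, $a_j$ and $b_j$ are indeterminates. For a field $k$ containing
$\Q(\kappa)$, let $K_d(k)=k(a_1,\dots,a_d,b_1,\dots,b_d)$, with the $k$-linear
derivation given by \eqref{chain}:
\[
D=\sum_{j=1}^da_j\Big(b_j\frac\partial{\partial a_j}+\partial_j\Big),\qquad
\partial_j=-\sum_iC_{ij}\frac\partial{\partial b_i}.
\]
We set $q=\frac12b^TC^{-1}b$. For $d\geq2$, this quadratic form has rank at least
$2$, so it is algebraically independent from any nonzero linear form in $b$.

Embed $\overline{K_d(k)}$ into the algebraically closed field of iterated Puiseux
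series in $a_1,\dots,a_d$ over $\overline{k(b)}$. Every $f\neq0$ then has a
leading term $\varphi\,a_1^{\rho_1}\cdots a_d^{\rho_d}$, and $v(f)=\rho$ is a
valuation with values in $\Q^d$, ordered lexicographically. If $v(f)\geq0$, we
write $\res f\in\overline{k(b)}$ for the constant term.

By (D1), $D$ can be computed term by term. The operators $a_j\partial_j$ strictly
increase $v$, so
\begin{equation}\label{lead}
v(Df/f)\geq0,\qquad\res(Df/f)=v(f)\cdot b.
\end{equation}
In particular, $v(Df)=v(f)$ whenever $v(f)\neq0$. We also recall the standard
inequality, for a valuation on a field $F$ which is trivial on $k\subset F$:
\begin{equation}\label{abh}
\td_kF\geq(\text{rational rank of the value group})+\td_k(\text{residue field}).
\end{equation}

For the induction, we cut the last link of the chain by setting $a_d=0$. For
$d\geq2$, let $R_d(k)=k(a_1,\dots,a_{d-1},b_1,\dots,b_d)$, with the derivation
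$D_0$ made of the terms $j<d$ of $D$. Let $\ell=(C^{-1}b)_d$. Then $D_0\ell=0$ and
$\partial_d\ell=-1$, and $\ell$ involves $b_d$. Therefore, as differential fields,
\[ R_d(k)=K_{d-1}(k(\ell)). \]
The Schur complement formula gives
\begin{equation}\label{schur}
H^0:=H_d|_{a_d=0}=H_{d-1}+\frac{\ell^2}{2(C^{-1})_{dd}}.
\end{equation}

The next proposition says that $\ell$ cannot be corrected into an invariant of
$D$, even at first order in $a_d$. It is an obstruction in the spirit of
Poincar\'e's perturbation method, and the only place where the hypothesis on $m$
is used directly.

\begin{prop}\label{key}
For $d\geq2$, the equation $D_0y+b_dy=1$ has no solution in $\overline{R_d(k)}$.
\end{prop}

\begin{proof}
Taking a normalized trace, we may assume $y\in R_d(k)$. We use induction on $d$,
for all $k$ at once.

For $d=2$, the quantities $\zeta=b_2+\frac m2b_1$ and $\omega^2=b_1^2+\frac4ma_1$
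are algebraically independent constants. As a rational function of $b_1$ over
$\overline{k(\zeta,\omega)}$, the element $y$ satisfies
\[
\tfrac12(b_1^2-\omega^2)\frac{dy}{db_1}+\big(\zeta-\tfrac m2b_1\big)y=1.
\]
It can have poles only at $\pm\omega$. A pole of order $n$ there would force
$\zeta=\pm(n+\frac m2)\omega$, which is false. So $y$ is a nonzero polynomial, of
some degree $n$. The coefficient of $b_1^{n+1}$ then gives $n=m$, a contradiction.

Let $d\geq3$. Expand $y=\sum_jy_ja_{d-1}^j$ as a Laurent series, with coefficients
in $S=R_{d-1}(k)(b_d)$. Let $D_1$ be the derivation of $S$ made of the terms
$j<d-1$ of $D$; it satisfies $D_1b_d=0$. The equation becomes
\[
(D_1+jb_{d-1}+b_d)\,y_j+\partial_{d-1}y_{j-1}=\begin{cases}1&j=0,\\0&j\neq0.\end{cases}
\]
By (D3) with $z=b_d$, the operator in parentheses is injective. Hence $y_j=0$ for
$j<0$, and $y_0=1/b_d$. Since $\partial_{d-1}b_d=1$, we then get
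\[
(D_1+b_{d-1}+b_d)(b_d^2y_1)=1.
\]
Replacing the variable $b_{d-1}$ by $b_{d-1}+b_d$ does not change the expression
of $D_1$. So this is our equation in $R_{d-1}(k(b_d))$, which has no solution by
induction.
\end{proof}

\subsection{The chain has no subsystem}

\begin{theo}\label{nosub}
Let $k$ be algebraically closed, and $d\geq1$. Every differential field $F$ with
$k(H_d)\subset F\subset\overline{K_d(k)}$ has transcendence degree $1$ or $2d$
over $k$. In particular, the constants of $\overline{K_d(k)}$ are algebraic over
$k(H_d)$.
\end{theo}

\begin{proof}
The second assertion follows from the first one, applied to the field of
constants. The first one is trivial for $d=1$, and we use induction on $d$, for
all $k$ at once. Let $d\geq2$. We may assume that $F$ is algebraically closed and
that $\td_kF\geq2$.

Let $k'=\overline{k(\ell)}$ and $R=\overline{R_d(k)}=\overline{K_{d-1}(k')}$. In
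this proof, $v$ and $\res$ refer to $R$: thus $v$ has values in $\Q^{d-1}$, and
$\res$ has values in $\overline{k(b_1,\dots,b_d)}$. We embed $\overline{K_d(k)}$
into the Puiseux series in $a_d$ over $R$, and we denote by $\ord$ the order in
$a_d$. For $y\in R$,
\begin{equation}\label{term}
D(y\,a_d^\rho)=(D_0y+\rho b_dy)\,a_d^\rho+(\partial_dy)\,a_d^{\rho+1}.
\end{equation}
Let $F_0\subset R$ be the residue field of $F$ for $\ord$, that is, the set of
constant terms of the $f\in F$ with $\ord f\geq0$. It is algebraically closed, it
contains $k(H^0)$, and it is stable under $D_0$ by \eqref{term}.

\medskip\noindent\emph{Step 1: $\td_kF_0\geq2$.}
If $\ord$ is trivial on $F$, then $F_0\cong F$ and we are done. Otherwise, let
$g\in F$ have leading term $y\,a_d^\rho$ with $\rho\neq0$. By \eqref{term},
$\ord(Dg/g)\geq0$, and the constant term of $Dg/g$ is $D_0y/y+\rho b_d\in F_0$. By
\eqref{lead}, $\res$ maps it to a linear form in $b$, in which $b_d$ has
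coefficient $\rho\neq0$. Since $\res H^0=q$, these two elements of $F_0$ are
algebraically independent. We have also shown that
\begin{equation}\label{ordzero}
\ord(Dg/g)=0\quad\text{for all }g\in F^*\text{ with }\ord g\neq0.
\end{equation}

\medskip\noindent\emph{Step 2: $F_0=\overline{k(\ell,H^0)}$ or $F_0=R$.}
By \eqref{schur}, the compositum $F_0k'$ contains $H_{d-1}$. By induction, its
transcendence degree over $k'$ is $1$ or $2d-2$. In the first case,
$F_0\subset\overline{k(\ell,H^0)}$, with equality by Step~1.

In the second case, $R$ is algebraic over $F_0k'$, so the value group of $F_0k'$
for $v$ has rank $d-1$. We claim that $F_0$ has the same value group. It is
enough to show that $v(g)\in v(F_0^*)$ for every nonzero $g=\sum_{i=1}^nz_if_i$
with $z_i\in k'$ and $f_i\in F_0^*$. Dividing by $f_1$, we may assume $f_1=1$. If
$v(g)=0$, which is the case when $n=1$, there is nothing to prove. Otherwise,
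$v(g)=v(D_0g)$ by \eqref{lead}, and $D_0g=\sum_{i\geq2}z_iD_0f_i$ is a shorter sum.
The claim follows by induction on $n$.

By \eqref{lead} again, the residue field of $F_0$ for $v$ contains $d-1$
independent rational combinations of $b_1,\dots,b_{d-1}$. It also contains $q$,
so it has transcendence degree $d$ over $k$. By \eqref{abh},
$\td_kF_0\geq2d-1=\td_kR$, and $F_0=R$.

\medskip\noindent\emph{Step 3: conclusion.}
In both cases, $\ell\in F_0$. Let $f=\ell+\sum_{\rho>0}y_\rho a_d^\rho$ be any
element of $F$ with leading term $\ell$. By \eqref{term}, $Df$ has no constant
term, and its coefficient of $a_d$ is $D_0y_1+b_dy_1-1$. This is nonzero by
Proposition~\ref{key}. Therefore
\begin{equation}\label{bound}
0<\ord Df\leq1.
\end{equation}
In particular, $\ord$ is not trivial on $F$. If $F_0=R$, then \eqref{abh} gives
$\td_kF=2d$, as required.

It remains to exclude $F_0=\overline{k(\ell,H^0)}$, in which case $D_0$ vanishes on
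$F_0$. Fix one $f$ as above, and let $F'=F\cap K_d(k)(f)$. This is a differential
field, on which the values of $\ord$ have a common denominator. By \eqref{bound},
we can replace $f$ by an element of $F'$ with leading term $\ell$ for which
$\ord Df$ is maximal. Let $g=Df$ and $\theta=Dg/g$. We have $\ord\theta=0$ by
\eqref{ordzero}, and $\ord D\theta>0$ because $D_0$ vanishes on $F_0$. Then
$f-g/\theta\in F'$ has leading term $\ell$, and
\[
D\Big(f-\frac g\theta\Big)=\frac{g\,D\theta}{\theta^2}
\]
has order greater than $\ord g$. This contradicts maximality.
\end{proof}

A first consequence is that Noether's theorem has missed nothing. The proof is in
the Appendix.

\begin{cor}\label{noinv}
Let $d\geq2$. Every algebraic function of $(\mu,\Sigma,\dot\mu,\dot\Sigma)$ which
is constant along the geodesics of $\G_d(\kappa)$ is an algebraic function of
$J_\mu$, $J_\Sigma$ and $\mathcal L$.
\end{cor}

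\subsection{Time-dependent invariants}

\begin{prop}\label{noconst}
Let $d\geq2$, and let $L$ be a differential field whose constants contain
$\Q(\kappa)$ and an element $h\neq0$. Let $(\tilde a,\tilde b)$ be a solution of
the chain of length $d$ in an extension of $L$, with energy $h$, such that
$\td_LL(\tilde a,\tilde b)=2d-1$. Then every constant of $L(\tilde a,\tilde b)$
lies in $L$.
\end{prop}

\begin{proof}
The field $L(\tilde a,\tilde b)$ is purely transcendental over $L$, generated by
$\tilde a_2,\dots,\tilde a_d,\tilde b$. On $\overline{K_d(L)}$, we have two
commuting derivations: $D$, which vanishes on $L$, and the extension $\delta$ of
the derivation of $L$ with $\delta a=\delta b=0$. Both vanish on
$\lambda=\sqrt{H_d/h}$. By homogeneity of \eqref{chain} and \eqref{energy}, we can
identify $\tilde a$ with $a/\lambda^2$ and $\tilde b$ with $b/\lambda$. The
derivation of $L(\tilde a,\tilde b)$ then becomes $\delta+\lambda^{-1}D$.

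Let $f\in\overline{K_d(L)}$ be a nonzero solution of
$\delta f+\lambda^{-1}Df=0$, with leading term $\varphi\,a^\rho$. The derivation
$\delta$ acts term by term, so \eqref{lead} gives
\[
\delta\varphi=-z\varphi,\qquad z=\frac{\rho\cdot b}{\res\lambda},\qquad
(\res\lambda)^2=q/h.
\]
Suppose that $\rho\neq0$. Then $z$ is transcendental over $L$. Complete it into a
transcendence basis $z,z_2,\dots,z_d$ of $\overline{L(b)}$ over $L$, with the
$z_i$ among the $b_j$. All these elements are constants for $\delta$. The norm
$\Phi$ of $\varphi$ over $L(z_2,\dots,z_d)(z)$ satisfies $\delta\Phi/\Phi=-nz$ for
some integer $n\geq1$, which contradicts (D3).

So every nonzero solution $f$ has $v(f)=0$ and $\delta\varphi=0$. But then
$\delta f$ is another solution, with $v(\delta f)>0$. It follows that
$\delta f=0$, and $Df=0$. By Theorem~\ref{nosub} with $k=\overline L$, the element
$f$ is algebraic over $L(H_d)$.

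Finally, let $f$ be a constant of $L(\tilde a,\tilde b)$. Since $H_d=h\lambda^2$
is transcendental over this field, $f$ is algebraic over $L$, and so $f\in L$.
\end{proof}

\subsection{The order $2d-1$ cannot be lowered}

\begin{defi}
A speed $(u,X)$ at $(0,I)$ is \emph{generic} if, in Notation~\ref{lanczos}, we
have $r=d$, and $\beta_1,\dots,\beta_d,\xi_1,\dots,\xi_d$ are algebraically
independent over $\Q(\kappa)$.
\end{defi}

Almost every speed is generic. Indeed, $r=d$ outside a proper algebraic subset.
The speeds with $r=d$ are smoothly parametrized by
$((e_j),\beta,\xi)\in\mathrm O(d)\times\R_{>0}^d\times\R^d$, a manifold of the same
dimension, and we only remove countably many hypersurfaces from it.

\begin{theo}[Optimality]\label{main}
Let $d\geq2$, and suppose that $m$ is not an integer. Let $(\mu,\Sigma)$ be a
geodesic of $\G_d(\kappa)$ starting at $(0,I)$ with a generic speed, and let
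$f\in\C(\mu,\Sigma)$ be a non-constant function of $t$. Then
\[ f,\ f',\ \dots,\ f^{(2d-2)} \]
are algebraically independent over every $(2d-2)$-solvable field. In particular,
$f$ belongs to no such field, and the least order of an algebraic differential
equation satisfied by $f$ is exactly $2d-1$.
\end{theo}

\begin{proof}
Let $(a,b)$ be the solution of the chain given by Theorem~\ref{reduction}, and
$h>0$ its energy. Let $k_0=\overline{\Q(\kappa)}$, $k=\overline{k_0(h)}\subset\C$
and $K=k(a,b)$. The $2d$ analytic functions $a_j,b_j$ are algebraically
independent over $k_0$, because their values at $0$ are. The same holds for their
germs at any $t_0\in\R$. So $\overline K\cong\overline{K_d(k_0)}$, with $h$
corresponding to $H_d$. By Theorem~\ref{nosub}, every differential field between
$k$ and $\overline K$ has transcendence degree $0$ or $2d-1$ over $k$.

Let us call a differential field $L\supset k$ \emph{free} if $\td_LLK=2d-1$. The
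field $k$ is free, and so is every differential subfield, containing $k$, of a
free field. We prove three properties.

\emph{(a) Adjoining constants to a free field $L$ gives a free field.} By
Proposition~\ref{noconst}, $L$ and $LK$ have the same constants. By (D2), a finite
tuple $z$ of constants thus has the same transcendence degree over $L$ and over
$LK$. It follows that $\td_{L(z)}LK(z)=2d-1$. The case of infinitely many
constants follows, since an algebraic relation involves finitely many of them.

\emph{(b) If $L$ is not free, then $K\subset\overline L$.} We apply
Theorem~\ref{MP}. Case (I) is excluded by (a). In case (II), the field
$F_1\subset\overline K$ is transcendental over $k$, so
$\overline{F_1}=\overline K$. Since $F_1$ is minimal, so is $K$.

\emph{(c) If $L$ is free and $y$ solves a linear differential equation over $L$,
then $L\langle y\rangle$ is free.} Raising the order if necessary, we may assume
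the equation homogeneous. Write it as $\mathbf y'=M\mathbf y$, with
$\mathbf y=(y,y',\dots,y^{(n-1)})^T$. Adjoin to $LK\langle y\rangle$ an $n\times n$
matrix $U$ of indeterminates, with $U'=MU$. Then $L(U)$ is free. The vector
$z=U^{-1}\mathbf y$ is constant, so $L(U,z)$ is free by (a), and it contains
$L\langle y\rangle$.

Now consider a tower defining a $(2d-2)$-solvable field $L$. Its first field $\C$
is free by (a). A linear step preserves freeness by (c). A step of transcendence
degree at most $2d-2$ above a free field cannot make $K$ algebraic, so it
preserves freeness by (b). Hence $L$ is free.

By Theorem~\ref{reduction}, $f\in\C K$. Since $f$ is transcendental over $\C$, the
field $\C\langle f\rangle$ is not free, and $K\subset\overline{\C\langle f\rangle}$
by (b). Therefore $\td_LL\langle f\rangle=2d-1$. An algebraic relation between
$f,\dots,f^{(2d-2)}$ over $L$ would make this degree at most $2d-2$.
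\end{proof}

Notice that some restriction on the speed is necessary. The geodesics with
$r\leq1$ are elementary for every $m$. There are also exceptions with $r=d$: the
vector $n=2C^{-1}\mathbf 1$ has positive entries, and
$a_j=n_j\omega^2/\cosh^2(\omega t)$ solves the chain for every $\omega>0$.

\section{Consequences for GIGO}\label{SecGIGO}

Affine maps and the rescaling of $\mu$ do not change the field $\C(\mu,\Sigma)$.
So Theorems~\ref{explicit} and~\ref{main} give an alternative for every
affine-invariant metric, with $d\geq2$. Either all geodesics are elementary, or,
at every point and for almost every speed, no entry of $\mu$ or $\Sigma$ lies in
a $(2d-2)$-solvable field. In the first case, we say that the GIGO update
\emph{has a closed form}.

\begin{cor}
Let $d\geq2$. The GIGO update has a closed form:
\begin{itemize}
\item for the $(\eta_\mu,\eta_\sigma,\eta_B)$-twisted metric, if and only if
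$\eta_\sigma=\eta_B$, or $\eta_\sigma=(d+1)\eta_B$, or $d=2$ and
$\eta_\sigma=\eta_B/3$;
\item for the Fisher metric of an elliptical family, if and only if $I_2=1$ or
$I_2=\frac{d+1}{d+3}$. For Student distributions, this means $\nu=1$. For power
exponential distributions, it means $\gamma=1$ or $\gamma=\frac1{d+3}$.
\end{itemize}
\end{cor}

\begin{proof}
The integer values of $m$ correspond to $\kappa=0$, to $\kappa=1$, and to
$\kappa=-1/3$ with $d=2$. The last one is excluded for elliptical families by
\eqref{kappaell}. We then use the values of $\kappa$ from Section~\ref{SecDef}.
\end{proof}

In the other cases, Theorem~\ref{reduction} still simplifies the update (see the
pseudocode in the Appendix). An Euler step for the chain takes $O(d)$ operations,
whereas an Euler step for \eqref{first} has to update a full matrix. Moreover, the
Euler method for \eqref{source} may lose the positivity of $\Sigma$, as observed in
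\cite{Ben}. If the chain is integrated in the variables $(\ln a_j,x_j)$, then
\eqref{rebuild} is positive definite whatever the discretization error, because
\eqref{rec} always makes $p_1,\dots,p_r$ a basis of $W$. We have not studied
rounding errors, which may matter when some $\beta_j$ is small.

\section*{Conclusion}
\addcontentsline{toc}{section}{Conclusion}

The first order equations given by Noether's theorem extend to all
affine-invariant metrics, and they can always be reduced to order $2d-1$. They
have elementary solutions for three values of $m$. For all the others, there is
no further algebraic invariant, and the order of a generic geodesic cannot be
lowered. When $m$ is not an integer, we do not know the complete list of the
non-generic speeds whose geodesics are elementary.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\begin{proof}[Proof of Corollary~\ref{noinv}]
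To a tangent vector, we associate the numbers $a_j=\beta_j^2$ and $x_j=\xi_j$ of
the pair $(A^{-1}\dot\mu,A^{-1}\dot\Sigma A^{-T})$, where $AA^T=\Sigma$. They do not
depend on $A$, and they are algebraic functions on the open set where $r=d$. By
the proof of Theorem~\ref{reduction}, they follow the chain along geodesics, and
$\mathcal L=H_d$.

We claim that $(J_\mu,J_\Sigma,a,x)$ is injective on this open set. Two tangent
vectors with the same $(a,x)$ differ by an affine map. An affine map $(A,\mu_0)$
changes $(J_\mu,J_\Sigma)$ into
$(A^{-T}J_\mu,\ A^{-T}J_\Sigma A^T+A^{-T}J_\mu\mu_0^T)$, so we may assume that the
first vector is $(u,X)$ at $(0,I)$. Let $P=X+c\tr(X)I$. If $(A,\mu_0)$ maps it to a
vector with the same invariants, then
\[
A^Tu=u,\qquad P-u\mu_0^T=A^{-T}PA^T.
\]
Comparing characteristic polynomials gives $\mu_0^T(zI-P)^{-1}u=0$ identically in
$z$. The vectors $P^ju$ span $\R^d$, so $\mu_0=0$. Then $A^T$ commutes with $P$ and
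fixes $u$, so $A=I$. This proves the claim.

These $d^2+3d$ functions are as many as the dimension of the tangent bundle, so
injectivity implies that they are algebraically independent. The field of
algebraic functions on the tangent bundle, with the derivation along geodesics,
is therefore $\overline{K_d(k)}$ with $k=\overline{\C(J_\mu,J_\Sigma)}$. We
conclude by Theorem~\ref{nosub}.
\end{proof}

\subsection*{Pseudocode}
\addcontentsline{toc}{subsection}{Pseudocode}

This is one GIGO step of size $\delta t$ for the
$(\eta_\mu,\eta_\sigma,\eta_B)$-twisted metric. The current position is
$(\mu_0,A_0A_0^T)$, and $(\dot\mu_0,\dot\Sigma_0)$ is the IGO speed for this metric.
\begin{enumerate}
\item Set $\kappa=(\eta_\sigma/\eta_B-1)/d$, $\lambda=\sqrt{\eta_B/\eta_\mu}$,
$u=\lambda A_0^{-1}\dot\mu_0$ and $X=A_0^{-1}\dot\Sigma_0A_0^{-T}$. If $u=0$, return
$(\mu_0,A_0e^{\delta t\,X}A_0^T)$.
\item Compute $r$, $(e_j)$, $(\beta_j)$ and $(\xi_j)$, as in Notation~\ref{lanczos}.
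\item Compute $(a,x)$ at time $\delta t$: by Theorem~\ref{explicit} if it applies,
and otherwise by integrating \eqref{chainx} in the variables $(\ln a_j,x_j)$.
\item Compute $(\mu,\Sigma)$ by \eqref{rec} and \eqref{rebuild}.
\item Return $(\mu_0+\lambda^{-1}A_0\mu,\ A_0\Sigma A_0^T)$.
\end{enumerate}

\end{document}
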